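# One Token per Element: When Can Chain of Thought Skip the Inner Loop?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng et al. (2023) proved that constant-size Transformers with Chain of Thought (CoT) can execute dynamic programs in which each state reads a bounded number of earlier states. For the longest increasing subsequence, this gives a chain of $\Theta(n^2)$ tokens. Their experiments instead use the usual table of $n$ entries, which their theory does not cover. We ask whether a constant-size Transformer can generate this table. We first show that the obvious mechanism, a head that points at the best earlier element, needs dimension $\Omega(n/\log n)$. Nevertheless, we construct a log-precision Transformer of *constant size* that generates exactly the table. It uses softmax attention to search an ordered set under insertions and deletions, without spending extra tokens. The method also gives linear-length chains for a general class of comparison-based dynamic programs. Finally, we show that the order matters. When inputs arrive one at a time, our construction still works, but replacing "less than" by "properly divides" forces the model size to grow. This lower bound is unconditional and allows any depth and arbitrary feed-forward maps.

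## 1 Introduction

Chain of Thought lets a Transformer write intermediate results before it answers. Feng, Zhang, Gu, Ye, He and Wang [1] explained much of its power through Dynamic Programming (DP): a Transformer of constant size can fill in a DP table, one token per state. Their theorem requires each state to depend on a constant number of earlier states.

Many textbook recurrences have an inner loop and so fail this requirement. A basic example is the longest increasing subsequence (LIS):

$$\mathsf{dp}(i)=1+\max\big(\{0\}\cup\{\mathsf{dp}(j):j<i,\ s_j<s_i\}\big).\tag{1}$$

Feng et al. apply their theorem by unrolling the loop, which costs $n(n+1)/2$ tokens. Their experiments use the short chain $\mathsf{dp}(1),\dots,\mathsf{dp}(n)$. They note that it falls outside their assumptions, although models learn it easily [1, Appendix H.1]. With the 150 input symbols used there, comparisons can be encoded by one-hot vectors. That solution does not have constant size once the range of the inputs grows with $n$, as their theory allows. This raises two questions. Can attention of constant size execute the inner loop of (1)? If so, does the condition being tested matter?

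We answer the first question positively (Theorem 3.2). The main retrieval operation of [1] is a conditional COPY, and we show that it cannot be extended to the selection in (1) at constant dimension (Proposition 3.1). Our construction works differently. It represents the table by a partition of the number line, deletes outdated intervals by cancellation, and finds the interval containing a number with two rounds of Gaussian-shaped attention. The same operation handles weighted LIS and weighted interval scheduling with at most $4n$ tokens (Theorem 3.4).

For the second question, we replace the order in (1) by divisibility and reveal the inputs one at a time. A model with $L$ layers, $H$ heads and key dimension $r$ then needs $LHr^2=\Omega(\log n/\log\log n)$ (Theorem 4.2). The proof shows that a softmax head over $m$ keys can use only about $r\log m$ bits of its query.

## 2 Preliminary

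We use the architecture of [1]. A Transformer has $L$ blocks of width $d$. Each block consists of $H$ causal softmax heads and a two-layer GeLU feed-forward network, both with residual connections. At position $i$, a head returns

$$\frac{\sum_{j\le i}e^{q_i\cdot k_j}v_j}{\sum_{j\le i}e^{q_i\cdot k_j}},$$

where the queries, keys and values are linear in the hidden states.

We also use their regression setting for DP. A token is an integer vector of constant dimension, including flags for its type. It is fed to the model together with its position index and the constant $1$. The next token is obtained by rounding designated coordinates of the last hidden state.

A family of Transformers has **constant size** if $L$, $H$, $d$ and the feed-forward width do not depend on $n$, and all parameters are bounded by $\mathrm{poly}(n)$. Such a model can be evaluated to inverse-polynomial accuracy with $O(\log n)$-bit numbers [1, Appendix A.3]. We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2.

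## 3 Attention Can Replace the Inner Loop for a Total Order

### 3.1 Problem formulation

Fix an integer $c\ge1$ and let $s\in[n^c]^n$. We consider two formats.

**Prompt format.** This is the format of the experiments in [1]. The model reads $s_1,\dots,s_n,\#$ and must generate $\mathsf{dp}(1),\dots,\mathsf{dp}(n),\#,\max_i\mathsf{dp}(i)$.

**Streaming format.** The prompt consists of $n$ blank tokens, and the sequence continues $s_1,\mathsf{dp}(1),s_2,\mathsf{dp}(2),\dots$. Each $s_i$ is supplied to the model, which must respond immediately with $\mathsf{dp}(i)$.

### 3.2 Theoretical results

We start with the direct implementation of (1). Call $j<n$ a *best predecessor* if $s_j<s_n$ and $\mathsf{dp}(j)=\mathsf{dp}(n)-1$.

**Proposition 3.1.** *Let $q$ and $k$ be arbitrary maps into $\mathbb R^d$ with entries bounded by $\mathrm{poly}(n)$. Give position $j<n$ the score $q(s_n)\cdot k(s_j,\mathsf{dp}(j),j)$. Suppose that for every $s\in[n^2]^n$ with a unique best predecessor, its score exceeds all the others by at least $1$. Then $d=\Omega(n/\log n)$.*

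**Where is the difficulty?** The score must rise as $s_j$ approaches $s_n$ from below, and then fall below all its previous values in one step. Exponentially large numbers can do this, for example through the score $\mathsf{dp}(j)-(2n)^{2(s_j-s_n)+1}$. Appendix B.1 shows that each such drop doubles a determinant formed from the keys. Polynomially bounded keys therefore allow only $O(d\log n)$ drops.

**Is there another mechanism?** Our main result shows that there is.

**Theorem 3.2.** *Fix $c$ and either format. For all sufficiently large $n$, a constant-size Transformer generates the chain defined by (1) for every $s\in[n^c]^n$. Before rounding, each output is within $1/4$ of the correct value.*

**Remark 3.3.** The theorem also holds when numbers are vocabulary tokens. Embed each number as itself, and convert a real output $z$ into the logits $2kz-k^2$ for the possible answers $k$.

*Proof sketch.* Let $t_k$ be the smallest element seen so far with DP value $k$. As in patience sorting [2, 3], these numbers cut the line into intervals. The next DP value is the index of the interval containing the next input $x$. Each step changes at most two intervals, and the chain reveals which ones.

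Earlier tokens cannot be erased, so old intervals remain visible to attention. We delete an interval by writing it again with the same key and the opposite value. Attention sums then range over the current intervals only.

It remains to find the interval containing $x$, which may be extremely close to an endpoint. Suppose that $x$ lies in the right half of its interval. Give every interval a Gaussian window over its right half, with height inversely proportional to the square of its length. The only other windows that reach $x$ belong to intervals on its left that are much longer than their distance to $x$. These intervals are disjoint, so their lengths grow geometrically and their total influence is small. The weighted mean of the midpoints therefore lies well inside the correct interval. A second query from that point isolates the interval. We treat the two halves in parallel and test which attempt succeeded. Appendices A and B.2 give the details. ∎

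The search operation applies beyond LIS. Given triples $(g_i,h_i,w_i)\in[n^c]^3$, consider

$$\mathsf{dp}(i)=f\Big(w_i,\ \max\big(\{0\}\cup\{\mathsf{dp}(j):j<i,\ g_j<h_i\}\big)\Big).\tag{2}$$

Here $f$ is a fixed expression in $+,-,\times,\max$ and integer constants, and we assume that all DP values lie in $\{0,\dots,n^c\}$. With $f(w,z)=w+z$, this includes weighted LIS. It also includes weighted interval scheduling, with jobs listed by finishing time.

**Theorem 3.4.** *Fix $c$ and $f$. For all sufficiently large $n$, a constant-size Transformer, prompted with the $n$ triples, generates a chain of at most $4n$ tokens that contains all values of (2) in order.*

Two features of these results deserve comment. *First*, the Transformer of Theorem 3.2 produces the table of recurrence (1) by running a different algorithm. Its data structure never appears in the chain. *Second*, the search uses the actual sizes of the softmax weights, whereas the constructions of [1] use softmax to approximate selection and uniform averaging.

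## 4 Attention Cannot Replace the Inner Loop for Divisibility

### 4.1 Problem formulation

The *divisibility chain* is defined by (1) with "$s_j$ is a proper divisor of $s_i$" in place of $s_j<s_i$. We want a lower bound that concerns attention rather than the cost of testing one pair of numbers, so we strengthen the model.

**Definition 4.1.** A *general decoder* has $L$ layers of $H$ causal softmax heads, with queries and keys in $\mathbb R^r$. Every computation within one position is arbitrary. This includes the embedding, the state updates, the maps producing queries, keys and values, and the readout. The decoder has *precision $B$* if:

- values have at most $B$ coordinates;
- entries of queries, keys and values have magnitude at most $2^B$;
- its prediction remains correct when each head output at the predicting position is perturbed by at most $2^{-B}$ per coordinate, with later layers using the perturbed outputs.

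Consider a Transformer from Section 2 with $L,H,d\le\log n$, polynomial feed-forward width and parameters, and outputs within $1/4$ of the correct values. Its activations are $n^{O(L)}$, and it amplifies perturbations by at most $n^{O(L^2)}$. It is therefore a general decoder of precision $O(\log^3n)$.

### 4.2 Theoretical results

**Theorem 4.2.** *For every constant $C$ there is $\eta>0$ such that the following holds for all sufficiently large $n$. If a general decoder of precision at most $(\log n)^C$ generates the divisibility chain in the streaming format for every $s\in[n]^n$, then*

$$LHr^2\ \ge\ \eta\,\frac{\log n}{\log\log n}.$$

In particular, Theorem 3.2 fails for divisibility in the streaming format.

*Proof sketch.* Alice holds the newest input and Bob holds $m$ earlier positions. Which of Bob's keys matter to a head is decided by $m^2$ linear inequalities in $r$ variables. Alice can convey this information, with small error, in about $r\log m$ bits. Bob replies with a short polynomial describing the contribution of those keys. However, testing whether one of Bob's primes divides Alice's number requires her to send $\Omega(\log n)$ bits, unless Bob's replies are long. Appendix C gives the proof. ∎

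**Remark 4.3.** Polylogarithmic width suffices with vocabulary embeddings, so the bound is tight up to a polynomial. A cover-free family [4] assigns to each prime power up to $n$ a subset of a universe of size $(\log n)^{O(1)}$, with no set covered by $\log n$ others. Let $E(s)$ be the union of the sets of the prime powers dividing $s$. Then $s$ properly divides $x$ exactly when $E(s)\subseteq E(x)$ and $s$ has fewer prime factors than $x$, counted with multiplicity. Add $|E(s)\setminus E(x)|$ to the indicator that the second condition fails. This penalty is an inner product of polylogarithmic dimension. A head with score $\mathsf{dp}(j)-n\cdot\text{penalty}$ then finds a best predecessor whenever one exists.

## 5 Related Work

The closest work is [1], whose DP framework was also used to study efficient Transformer variants [5]. General results show that CoT can simulate Turing machines [6] and circuits [7]. Recent work simulates word-RAM programs with polylogarithmic overhead [8]. Applied to a fast LIS algorithm, such simulations write out its search steps as extra tokens. Theorem 3.2 needs no extra tokens and reproduces a prescribed chain. The language RASP [9] has order comparisons as a primitive, but its compiler Tracr [10] uses categorical encodings whose width grows with the range.

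Lower bounds on the number of heads are known for one layer [11, 12]. Proposition 3.1 is similar in spirit to the volume argument of Hsu and Xu [11], which concerns value vectors. Chen, Peng and Wu [13] proved unconditional lower bounds for multi-layer decoders. Their communication model does not charge for the query, so it solves our hard instances with a one-bit reply. Theorem 4.2 instead uses the low dimension of the query.

Several ingredients are borrowed. Deletion by negative updates is standard in linear sketching, and using a dominant key to remove softmax normalization is folklore. The lower bound uses Dudley's packing argument [14], in the way that VC dimension is used for one-way communication [15]. It also uses maximum-volume bases [16] and Taylor expansion of attention [17]. Its hard problem is lopsided set disjointness [18, 19], for which we prove the version we need.

## 6 Limitations and Future Directions

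We showed that constant-size attention can execute the inner loop of the LIS recurrence, and that this ability depends on the order being tested.

Several questions remain. First, Theorem 4.2 concerns only the streaming format. In the prompt format, earlier CoT tokens can inspect later inputs, and our proof does not apply. Second, our construction does not cover sums over smaller elements, or comparisons in two coordinates. We also do not know whether (2) can always be generated with only its $n$ table entries. Finally, these are expressivity results for a fixed input length, and their constants are large. We do not claim that trained models use this mechanism.

# Appendix

Appendix A develops the operations used in our constructions. Appendices B and C prove the results of Sections 3 and 4. Throughout, $n$ is sufficiently large.

## A Technical Lemmas

### A.1 Programs

A *program* acts on sequences of length at most $6n$. Each position has real registers, initially holding its token, its index and $1$. The program has a fixed number of instructions, and its inputs and constants are bounded by $\mathrm{poly}(n)$. Each instruction writes new registers at every position $i$. Below, $q,k,v$ are tuples of existing registers.

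- **ARITH** computes a sum, product, constant multiple or ReLU of registers at position $i$.
- **COPY** returns $v_j$ for the largest $j\le i$ maximizing $q_i\cdot k_j$. All scores must be integers.
- **SUM** returns $\sum_{2\le j\le i}e^{q_i\cdot k_j}v_j$. All scores must be at most $O(\log n)$.
- **INV** returns $1/z_i$ if $i\ge n$, and $0$ otherwise. The register $z$ must be at least $n^{-O(1)}$.

By induction, all registers are bounded by $\mathrm{poly}(n)$. ARITH provides maxima. It also provides tests and branching on integers, since $\mathbb I[a<b]=\mathrm{ReLU}(b-a)-\mathrm{ReLU}(b-a-1)$.

**Lemma A.1.** *For every program and every constant $\kappa$, a constant-size Transformer computes all registers within $n^{-\kappa}$, on every sequence that meets the requirements above.*

*Proof.* Registers occupy separate coordinates of the residual stream. Call an operation *realizable* if for every $\kappa$ there are a constant $\kappa'$ and a constant-size stack of layers that maps inputs with error at most $n^{-\kappa'}$ to outputs with error at most $n^{-\kappa}$. A fixed composition of realizable operations is realizable, by choosing the accuracies backwards. So is any operation that such compositions approximate to every inverse-polynomial accuracy.

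By [1, Lemmas C.1 and C.2], two-layer GeLU networks of fixed size approximate multiplication on $[-R,R]^2$, and any fixed-size two-layer ReLU network with weights at most $R$, within $\epsilon$ using weights $\mathrm{poly}(R,1/\epsilon)$. Both ARITH and softmax attention are $\mathrm{poly}(n)$-Lipschitz on polynomially bounded inputs. Hence both are realizable. We approximate the other instructions with them.

*COPY.* Use softmax with scores $n(7n\,q_i\cdot k_j+j)$. The desired position wins by at least $n$, so the error is at most $e^{-n}\mathrm{poly}(n)$.

*SUM.* Give position $1$ the score $A\ln n$ and the value $0$. Let $Y$ be the desired sum and let $E=\sum_{2\le j\le i}e^{q_i\cdot k_j}$. Both are polynomially bounded. The head returns $Y/(n^A+E)$. After multiplication by $n^A$, the error is at most $|Y|En^{-A}$, which is small enough for a large constant $A$.

*INV.* Choose an integer $C\ge1$ with $n^{-C}\le z\le n^C$. Position $p$ computes

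$$\tau_p=n^C\big(\min(p,n)/n\big)^{6C}.$$

As $p$ runs from $\lceil\sqrt n\rceil$ to $n$, these numbers rise from below $n^{-C}$ to $n^C$, with consecutive ratios $1+O(n^{-1/2})$. Thus some $p\le n$ has $|z\tau_p-1|=O(n^{-1/2})$.

At a position $i\ge n$, attend with scores $-n(z\tau_p-1)^2$ and values $\tau_p$. The best score is at least $-O(1)$, while positions with $|z\tau_p-1|>n^{-1/4}$ have score below $-\sqrt n$. The output $\tau$ therefore satisfies $|1-z\tau|\le2n^{-1/4}$. For a large constant $J$,

$$\tau\sum_{l=0}^{J-1}(1-z\tau)^l=\frac{1-(1-z\tau)^J}{z}$$

has the required accuracy. Finally, multiply by $\mathbb I[i\ge n]$. ∎

### A.2 Searching a changing partition

Put $N=n^c+1$. A *cell* is an integer triple $J=(a_J,b_J,z_J)$ with $0\le a_J<b_J\le N$ and $0\le z_J\le N$. It represents the interval $(a_J,b_J]$ with label $z_J$.

Each position has four *slots*. A slot holds a cell and a sign: $+1$ for insertion, $-1$ for deletion, or $0$ if unused. Unused slots hold the cell $(0,1,0)$, and all slots before position $n$ are unused.

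The *ledger* at position $i$ is the formal signed sum of the cells in all slots up to $i$. We say that it is a *partition* if, after cancellation, every remaining cell has coefficient $1$ and their intervals partition $(0,N]$.

**Lemma A.2 (LOCATE).** *For every integer $\kappa\ge1$ there is a program with the following property. If position $i\ge n$ holds an integer $X\in[N]$ and its ledger is a partition, then it obtains the cell of that partition containing $X$, within $N^{-\kappa}$ in each coordinate. The instruction requirements hold at all positions, whether or not their ledgers are partitions.*

*Proof.* For a cell $J$, write

$$\delta_J=b_J-a_J,\qquad m_J=\frac{a_J+b_J}{2},\qquad \rho_J(y)=\frac{y-a_J}{\delta_J}.$$

Each used slot obtains $1/\delta_J$ by INV. Set $\lambda=170\kappa\ln N$. For $0\le\alpha<\beta\le1$, define the window

$$\omega_J^{\alpha,\beta}(y)=\exp\big(\lambda(\rho_J(y)-\alpha)(\beta-\rho_J(y))\big).$$

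The exponent is the inner product of $(1,y,y^2)$ with a vector computed from $J$, and it never exceeds $\lambda/4$.

Let $\phi(J)$ be a quantity computed from a cell. Apply SUM to each of the four slots, with the value $\phi(J)$ multiplied by the slot's sign, and add the results. Deleted cells cancel, leaving

$$\sum_J\omega_J^{\alpha,\beta}(y)\,\phi(J),$$

where $J$ ranges over the current partition. All sums over $J$ below are computed this way. They have at most $N$ terms.

Let $x=X-\frac12$. Let $I$ be the cell containing $X$, with length $\delta$ and midpoint $m$. Then $x$ is at distance at least $\frac12$ from both ends of $I$.

**Step 1: move away from the endpoints.** Compute

$$y_R=\frac{\sum_J\omega_J^{1/2,1}(x)\,\delta_J^{-2}\,m_J}{\max\big\{N^{-2},\ \sum_J\omega_J^{1/2,1}(x)\,\delta_J^{-2}\big\}},$$

and define $y_L$ in the same way using $\omega^{0,1/2}$. We claim that $|y_R-m|\le\delta/4$ if $x\ge m$.

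Abbreviate $\omega_J=\omega_J^{1/2,1}(x)$. Since $\omega_I\ge1$, the sum in the denominator is at least $\delta^{-2}\ge N^{-2}$. Hence

$$|y_R-m|\le\delta^2\sum_{J\ne I}\omega_J\frac{|m_J-m|}{\delta_J^2}.\tag{3}$$

If $J$ lies to the right of $I$, then $\rho_J(x)<0$, so $\omega_J\le e^{-\lambda/2}$. If $J$ lies to the left, put $D_J=x-b_J\ge\delta/2$. Then $\rho_J(x)=1+D_J/\delta_J$, so

$$\omega_J\le\exp\big(-\lambda D_J/(2\delta_J)\big).$$

Call a cell on the left *long* if $\delta_J>17D_J$. Every cell $J\ne I$ that is not long has $\omega_J\le e^{-\lambda/34}\le N^{-5}$. Together these cells contribute at most $\delta^2N^{-3}\le\delta/8$ to (3).

A long cell has $\omega_J\le1$ and $|m_J-m|\le D_J+\delta_J/2\le\delta_J$, so it contributes at most $\delta^2/\delta_J$. List the lengths of the long cells from right to left as $\delta_1,\delta_2,\dots$. We have $\delta_1>17\delta/2$. The $t$-th long cell lies between the $(t+1)$-th and $x$, so $\delta_{t+1}>17\delta_t$. The long cells therefore contribute at most

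$$2\delta\sum_{t\ge1}17^{-t}=\delta/8.$$

This proves the claim. By reflection, $|y_L-m|\le\delta/4$ if $x\le m$.

**Step 2: test the two candidates.** Write $\Omega_J(y)=\omega_J^{0,1}(y)$. This is at most $1$ unless $a_J<y<b_J$. For $y\in\{y_L,y_R\}$, compute

$$V(y)=\sum_J\Omega_J(y)(x-a_J)(b_J-x),\qquad \theta(y)=\mathrm{ReLU}\big(V(y)-N^{20\kappa}\big).$$

The sum is obtained from the three choices $\phi(J)=1,\ a_J+b_J,\ a_Jb_J$. The factor $(x-a_J)(b_J-x)$ has magnitude at most $N^2$. It is at least $1/4$ for $J=I$ and negative for every other cell.

One candidate has $\rho_I(y)\in[1/4,3/4]$. For that candidate, $\Omega_I(y)\ge e^{3\lambda/16}\ge N^{31\kappa}$. Thus $V(y)\ge N^{31\kappa}/4-N^3$, and $\theta(y)\ge1$.

Conversely, suppose that $\theta(y)>0$. Then $\Omega_I(y)>N^{18\kappa}$. It follows that $y$ is interior to $I$, so $\Omega_J(y)\le1$ for all $J\ne I$.

**Step 3: read the cell.** Put $u_J=\theta(y_L)\Omega_J(y_L)+\theta(y_R)\Omega_J(y_R)$. By Step 2, $u_I\ge1$ and $u_J\le N^{-18\kappa}u_I$ for $J\ne I$. Therefore

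$$\frac{\sum_Ju_J\,(a_J,b_J,z_J)}{\max\{1,\sum_Ju_J\}}$$

is within $N^{2-18\kappa}\le N^{-\kappa}$ of $(a_I,b_I,z_I)$.

At every position, all exponents are at most $\lambda/4=O(\log n)$ and all denominators are at least $N^{-2}$. The instruction requirements therefore hold. ∎

## B Proofs for Total Orders

### B.1 Proof of Proposition 3.1

Put $k_j=k(jn,j,j)$ and $q_y=q(yn+1)$. For $1\le t\le y\le n-2$, consider the input with

- $s_j=jn$ for $j\le t$ and for $y<j<n$;
- $s_j=yn+j$ for $t<j\le y$;
- $s_n=yn+1$.

Its first $n-1$ entries increase, so $\mathsf{dp}(j)=j$ for $j<n$. Its unique best predecessor is $t$. Letting $t$ range over $[y]$ gives

$$q_y\cdot k_{y+1}+1\le q_y\cdot k_1<q_y\cdot k_2<\dots<q_y\cdot k_y.$$

With $e_j=k_{j+1}-k_j$, this yields $|q_y\cdot e_y|\ge1+\sum_{j<y}|q_y\cdot e_j|$.

Let $\gamma=1/\max_y\|q_y\|_2^2$ and $G_y=\gamma\,\mathrm{Id}+\sum_{j\le y}e_je_j^\top$. Squaring the last inequality gives $(q_y\cdot e_y)^2\ge q_y^\top G_{y-1}q_y$. By Cauchy–Schwarz, $e_y^\top G_{y-1}^{-1}e_y\ge1$. Hence

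$$\det G_y=\big(1+e_y^\top G_{y-1}^{-1}e_y\big)\det G_{y-1}\ge2\det G_{y-1}.$$

It follows that $2^{n-2}\gamma^d\le\det G_{n-2}$. We may assume $d\le n$. Then $1/\gamma$ and all eigenvalues of $G_{n-2}$ are at most $\mathrm{poly}(n)$, so $n=O(d\log n)$. ∎

### B.2 Proof of Theorem 3.2

**The invariant.** After some prefix of the input, let $t_k$ be its last element with DP value $k$, or $N$ if there is none. Put $t_0=0$.

Elements with equal DP values form a non-increasing sequence, so the last one is also the smallest. An element with DP value $k\ge2$ is preceded by a smaller element with value $k-1$. If $K$ is the largest DP value so far, then

$$0=t_0<t_1<\dots<t_K<t_{K+1}=N.$$

The cells $(t_{k-1},t_k,k)$ for $k\in[K+1]$ thus form a partition. By (1), the next value $\mathsf{dp}(i)$ is the label of the cell containing $s_i$.

If that label is $k$, processing $s_i$ changes only $t_k$, which becomes $s_i$. In terms of the old values, the update is:

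- delete $(t_{k-1},t_k,k)$ and, if $t_k<N$, delete $(t_k,t_{k+1},k+1)$;
- insert $(t_{k-1},s_i,k)$ and $(s_i,t_{k+1},k+1)$.

**The program.** Position $n$ inserts $(0,N,1)$. Let $\pi(i)$ be the position holding $\mathsf{dp}(i)$. A COPY with score $-(j-p)^2$ reads any specified position $p$ up to the current one.

1. Position $\pi(i)$ reads $s_i$.
2. For $i\ge2$, it reads the pair $(\mathsf{dp}(i-1),s_{i-1})$ from $\pi(i-1)$. All other positions set this pair to $(-1,0)$. Write $(\ell_j,v_j)$ for the pair at position $j$.
3. Let $k=\mathsf{dp}(i)$. For each $k'\in\{k-1,k,k+1\}$, position $\pi(i)$ copies $(\ell_j,v_j)$ using the score $-(\ell_j-k')^2$. If $\ell_j=k'$, then $v_j$ is the value of $t_{k'}$ before $s_i$ was processed. Otherwise that value is $0$ for $k'=0$, and $N$ for $k'>0$.
4. Position $\pi(i)$ writes the update above into its four slots.
5. The position that must predict $\mathsf{dp}(i)$ reads $s_i$, applies LOCATE, and outputs the label.

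Steps 1–4 use only the tokens, and not earlier results of LOCATE. They therefore run at all positions in parallel, with integer scores. If the chain is correct so far, the ledger in Step 5 is the partition for $s_1,\dots,s_{i-1}$, so the next token is correct.

In the prompt format, the second separator is emitted at a known position. The final answer is obtained by a COPY whose score is the DP value at table positions and $0$ elsewhere. Lemmas A.1 and A.2, with induction over the generated tokens, complete the proof. ∎

### B.3 Proof of Theorem 3.4

Before item $i$ is processed, the ledger is a partition whose labels describe the non-decreasing function

$$F(X)=\max\big(\{0\}\cup\{\mathsf{dp}(j):j<i,\ g_j<X\}\big),\qquad X\in[N].$$

Position $n$ inserts $(0,N,0)$. Each CoT token stores a mode, an index $i$, a value $D$, an endpoint $b$, and four slots. The separator starts the process in mode EVALUATE with $i=1$. To *advance* means to enter EVALUATE with index $i+1$, or to stop if $i=n$.

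- **EVALUATE.** Locate $h_i$ and let $z$ be the label. Record $D=f(w_i,z)=\mathsf{dp}(i)$ and enter SPLIT.
- **SPLIT.** Locate $g_i+1$, obtaining $(a,b,z)$. If $z\ge D$, advance. Otherwise replace this cell by $(g_i,b,D)$ and, if $a<g_i$, by $(a,g_i,z)$. Enter MERGE.
- **MERGE.** If $b=N$, advance. Otherwise locate $b+1$, obtaining $(b,b',z)$. If $z\ge D$, advance. If not, replace $(g_i,b,D)$ and $(b,b',z)$ by $(g_i,b',D)$, set $b=b'$, and remain in MERGE.

Since $F$ is non-decreasing, these steps replace $F(X)$ by $\max(F(X),D)$ exactly for $X>g_i$. This preserves the invariant.

A SPLIT adds at most one cell, and a successful MERGE removes one. There are therefore at most $n$ successful merges. Each item uses at most three other steps, giving at most $4n$ tokens.

Each step consists of reading an input triple, one LOCATE, and a fixed ARITH computation. That computation is $\mathrm{poly}(n)$-Lipschitz, with an exponent independent of the accuracy of LOCATE. For a large enough constant $\kappa$, its output rounds to the exact next token. Lemma A.1 finishes the proof. ∎

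## C Proofs for Divisibility

### C.1 Simulating one head

**Lemma C.1.** *Bob holds $m\ge2$ key–value pairs determined by a random input $y$ whose distribution is public. Alice holds a query $q\in\mathbb R^r$ and any number of further pairs. Suppose that $B\ge\max(2,r,\log m)$ is an integer, values have at most $B$ coordinates, and all entries have magnitude at most $2^B$. For $0<\epsilon<1/2$, there is a protocol in which Alice sends $O(r\log(mr/\epsilon))$ bits and Bob replies with $B^{O(r)}$ bits. For each input of Alice, with probability at least $1-\epsilon$ she learns the softmax output over all the pairs within $2^{-B}$ per coordinate.*

*Proof.* Let $Z=\sum_je^{q\cdot k_j}$ and $Y=\sum_je^{q\cdot k_j}v_j$, summed over Bob's pairs. Put $\xi=2^{-2B-3}$. It suffices to learn $Z$ and each coordinate of $Y$ within $\xi Z$. After Alice adds her own terms and divides, the error is then at most $\xi(1+2^B)/(1-\xi)\le2^{-B}$.

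Set $\Delta=4B+4$ and define the active set

$$S(q,y)=\{j\in[m]:q\cdot k_j\ge q\cdot k_l-\Delta\ \text{ for all }l\in[m]\}.$$

The inactive pairs contribute at most $m2^Be^{-\Delta}Z\le\xi Z/2$ to each required quantity.

**Alice's message.** Call a set of queries *separated* if any two of them have different active sets with probability greater than $\epsilon$. Take a separated set of size $P\ge2$, and draw $t=\lceil2\ln P/\epsilon\rceil$ independent copies of $y$. A given pair agrees on all copies with probability at most $P^{-2}$. Hence some choice of the copies distinguishes every pair.

The active sets on these copies are determined by $tm^2$ linear inequalities in $q$. Any $h$ linear inequalities in $r$ variables have at most $(h+1)^r$ truth patterns. Thus $P\le(tm^2+1)^r$, which gives $\log P=O(r\log(mr/\epsilon))$.

Fix a maximal separated set in advance. By maximality, it contains a query $q'$ with $\Pr[S(q',y)\ne S(q,y)]\le\epsilon$. Alice sends its index.

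**Bob's reply.** Bob computes $S=S(q',y)$ and picks $j_0\in S$. Among the vectors $k_j-k_{j_0}$ with $j\in S$, he chooses a basis $e_1,\dots,e_{r'}$ of their span that has maximum volume. By Cramer's rule,

$$k_j-k_{j_0}=\sum_lc_{j,l}e_l,\qquad |c_{j,l}|\le1.$$

Suppose that $S=S(q,y)$, and put $z_l=q\cdot e_l$. Then $|z_l|\le\Delta$, and

$$\sum_{j\in S}e^{q\cdot k_j}(1,v_j)=e^{q\cdot k_{j_0}}\sum_{j\in S}e^{c_j\cdot z}(1,v_j),\qquad |c_j\cdot z|\le r\Delta.$$

Replace each $e^{c_j\cdot z}$ by its Taylor polynomial of degree $8r\Delta$. Each remainder is at most $e^{-7r\Delta}$. Since $e^{q\cdot k_{j_0}}\le Z$, the total error is at most $\xi Z/4$.

After summing over $j$, Bob has at most $B+1$ polynomials in $z$. Each has at most $(8r\Delta+1)^r$ coefficients, which are bounded by $m2^B$ and can be computed without knowing $q$. He sends these coefficients, together with $k_{j_0}$ and the basis.

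The partial derivatives of the resulting expression with respect to the transmitted numbers are at most $2^{B^{O(1)}}Z$ near their true values. Rounding them to $B^{O(1)}$ bits therefore adds error at most $\xi Z/4$. The reply has $B^{O(r)}$ bits, and the three errors sum to at most $\xi Z$. ∎

### C.2 Proof of Theorem 4.2

Put $T=LH$. We may assume that $Tr^2\le\log n/\log\log n$. By increasing $B$ and $C$, we may also assume that $B$ is an integer with $B\ge2\log n$. For a constant $A\ge1$ to be chosen, set

$$M=\big\lceil(\log n)^{Ar}\big\rceil,\qquad K=\Big\lfloor\frac{\log n}{4\log M}\Big\rfloor.$$

Then $K\to\infty$, and $K,T,r\le\log n\le M$.

**The inputs.** Choose distinct primes $p_0$ and $p_{k,u}$, for $(k,u)\in[K]\times[M]$, all at most $M^4$.

Bob has independent bits $y_{k,u}$, each equal to $1$ with probability $1/K$. They determine the first $KM$ inputs: entry $(k,u)$ is $p_{k,u}$ if $y_{k,u}=1$, and $p_0$ otherwise. All these entries have DP value $1$.

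Alice has an independent uniform $x\in[M]^K$. The next input is $\prod_kp_{k,x_k}\le M^{4K}\le n$. Its DP value is $2$ if $y_{k,x_k}=1$ for some $k$, and $1$ otherwise. We have $KM+1\le n$, and later inputs play no role.

**The protocol.** By causality, Bob knows all keys and values at his $2KM$ positions. Alice knows those at the blank positions, and she simulates the predicting position.

They apply Lemma C.1 to its $T$ heads in layer order, with $\epsilon=1/(100KT)$. Each application uses the distribution of $y$ conditioned on the messages so far. In a deterministic protocol, independent inputs remain independent given the messages, so each application fails with probability at most $\epsilon$. After a failure, the simulation may continue arbitrarily.

Alice then announces the prediction. By Definition 4.1, it is wrong with probability at most $1/(100K)$. Pad all messages to fixed lengths. In total, Alice and Bob send

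$$\ell_A=O(Tr\log M)\qquad\text{and}\qquad \ell_B\le(\log n)^{A_0r}$$

bits respectively, where $A_0$ depends only on $C$. Take $A=2A_0+6$, so that $2K^2(\ell_B+5)\le\sqrt M$.

**Alice must send many bits.** Suppose that $\ell_A\le\frac K4\log M$. The inputs producing a given transcript form a rectangle $\mathcal X\times\mathcal Y$. Call it *large* if

$$\Pr[\mathcal X]\ge2^{-\ell_A}/100\qquad\text{and}\qquad\Pr[\mathcal Y]\ge2^{-\ell_B}/100.$$

For fixed $y$, at most $2^{\ell_A}$ transcripts occur. The first condition therefore fails with probability at most $1/100$. The same holds for the second, by fixing $x$.

The correct answer is $1$ with probability $(1-1/K)^K\ge1/4$. Large rectangles on which Alice announces $1$ thus have total probability at least $1/4-3/100>1/5$.

Fix such a rectangle. Call $(k,u)$ *scarce* if $\Pr[y_{k,u}=1\mid\mathcal Y]<1/(2K)$. The relative entropy of the conditioned law of $y$ from its original law is $\ln(1/\Pr[\mathcal Y])\le\ell_B+5$. The original law is a product, so this is at least the sum of the relative entropies of the coordinates. By Pinsker's inequality, each scarce pair contributes at least $1/(2K^2)$. Hence at most $\sqrt M$ pairs are scarce.

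At most $M^{K/2}$ vectors $x$ have $(k,x_k)$ scarce for every $k$. On the other hand,

$$|\mathcal X|\ge M^{3K/4}/100\ge2M^{K/2}.$$

At least half of the vectors in $\mathcal X$ therefore select a pair that is not scarce. Conditioned on the rectangle, the correct answer is $2$ with probability at least $1/(4K)$. The protocol then errs with probability at least $1/(20K)$, a contradiction.

We conclude that $\ell_A>\frac K4\log M$, so

$$Tr=\Omega(K)=\Omega\Big(\frac{\log n}{r\log\log n}\Big).$$

This is the claimed bound. ∎
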